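\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\qcal}{\mathcal{Q}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aml}{\Phi_{\mathrm{AML}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\hfill$\blacksquare$\medskip}

\title{An Outgroup Can Steer Ancestral Maximum Likelihood to Any Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ancestral maximum likelihood (AML) estimates a phylogeny by maximizing the likelihood jointly over the tree, its branch lengths and the ancestral sequences. Mossel, Roch and Steel proved that AML is inconsistent under the two-state symmetric model, because it can shrink the true tree to a star. A star is uninformative, but it asserts nothing false. We show that, once an outgroup is added, the star can be replaced by an arbitrary tree. For any two trees $T$ and $T'$ on the same taxa, there are an outgroup for $T$ and an open set of branch lengths for which AML converges to a tree that arranges the original taxa as in $T'$. The model is correctly specified and may be the symmetric model on any number of states. The outgroup has at most $6s+1$ taxa, where $s$ is the number of internal vertices of $T'$. An outgroup of size $O(1/\delta)$ dictates all but a fraction $\delta$ of the quartets, however large the tree. Added taxa cannot always be avoided: on four taxa and two states, AML has no open set of branch lengths on which it converges to a false split.
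\end{abstract}

\section{Introduction}

Likelihood methods for phylogenetic reconstruction have to deal with the unobserved sequences at the internal vertices of the tree. Maximum likelihood (ML) sums over them, and is statistically consistent. Barry and Hartigan~\cite{barry} proposed maximizing over them instead. Their method, now called \emph{ancestral maximum likelihood} (AML) or joint maximum likelihood, is a Steiner tree problem for an entropy distance~\cite{addario,alon}.

Mossel, Roch and Steel~\cite{mrs} proved that AML is inconsistent under the two-state symmetric model. Every tree has an open set of branch lengths on which AML converges to a star centred at one of the taxa. Shaw, Dinh and Matsen~\cite{shaw} later found a sizeable region of four-taxon parameters in which the internal branch is estimated to have length zero. In both results the topological failure is a loss of resolution. As is pointed out in~\cite{mrs}, this is weaker than being \emph{positively misleading}, that is, converging to a tree with a false split, as parsimony can~\cite{felsenstein}. The same paper asks what happens with more than two states.

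Here we show that, for every number of states, the true relationships among a set of taxa place no restriction on the relationships that AML may infer for them, provided an outgroup is included in the analysis. The nearest statement we know concerns a different method. Cueto and Matsen~\cite[Lemma 3.3]{cueto} showed that one added taxon can force balanced minimum evolution to return any caterpillar on the original taxa. Their added taxon has freely chosen distances that need not fit a tree. In our result all sequences, including the added ones, evolve on a single tree under the model that AML assumes, so ML recovers the true tree from the same data.

The proof starts from the entropy argument of~\cite{mrs}, which turns AML into a spanning tree problem when the taxa are nearly independent. The new ingredient is a tight cluster of four taxa. At a site where the cluster splits two against two, AML may give its ancestor either state, and it picks the one that best fits the neighbouring branches. This overfitting attracts long branches to the cluster, and the attraction can be tuned so that each cluster collects a prescribed set of taxa.

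\subsection{Problem Statement}

\paragraph*{Symmetric model}
Let $\tcal_n$ be the set of unrooted trees with leaves $[n]=\{1,\ldots,n\}$ and no vertex of degree two. Fix a number of states $r\ge2$ and put $p^*=1-1/r$. Logarithms are natural.

\begin{definition}[Symmetric Model]
Let $T$ be a tree with edge probabilities $p_e\in[0,p^*]$. An arbitrary root receives a uniform state. Along each edge $e$, independently, the state changes with probability $p_e$, and the new state is then uniform among the other $r-1$. The vector $X$ of leaf states is a \emph{character}. The data consist of $k$ independent characters.
\end{definition}
This is the Cavender--Farris--Neyman (CFN) model for $r=2$ and the Jukes--Cantor model for $r=4$.

\paragraph*{Ancestral Maximum Likelihood}
\begin{definition}[AML]
Given sequences of length $k$ at the taxa, choose a tree $S$ with these leaves, sequences at its internal vertices, and probabilities $p_e\in[0,p^*]$ so as to minimize
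\[
-\log\prod_{e\in E(S)}\Big(\frac{p_e}{r-1}\Big)^{k_e}(1-p_e)^{k-k_e},
\]
where $k_e$ is the number of sites at which the ends of $e$ differ.
\end{definition}
As in~\cite{mrs}, the estimator $\aml$ takes a solution, contracts the edges with $p_e=0$ and deletes those with $p_e=p^*$. We say that AML \emph{converges} to a tree $W$ if, almost surely, every solution gives $\aml=W$ for all large $k$.

\paragraph*{Outgroups}
An \emph{outgroup extension} of $T$ is obtained by subdividing one pendant edge and joining the new vertex to the root of a rooted binary tree on new taxa. The new taxa therefore form one clade, and the tree on the original taxa is still $T$.

\subsection{Main Result}

\begin{theorem}[AML Can Return Any Tree]\label{thm:main}
Let $r\ge2$, $n\ge3$ and $T,T'\in\tcal_n$, and let $s$ be the number of internal vertices of $T'$. There are an outgroup extension $T^+$ of $T$ with at most $6s+1$ new taxa, and a product $\qcal=\prod_{e\in E(T^+)}I_e$ of nonempty open subintervals of $(0,p^*)$, with the following property. For all $\bfp\in\qcal$, on data generated by $(T^+,\bfp)$, AML converges to a tree that becomes $T'$ when the new leaves are deleted.

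The intervals on the internal edges of $T$ can be required to contain any prescribed values in $(0,p^*)$.
\end{theorem}

For example, $T'$ may be fully resolved and share no nontrivial split with $T$. If a small fraction of the quartets may be left unresolved, the size of the outgroup need not grow with $n$.

\begin{corollary}[Bounded Outgroup]\label{cor:bounded}
Let $0<\delta<1$, $n\ge4$ and $T,T'\in\tcal_n$ with $T'$ binary. There are an outgroup extension of $T$ with $O(1/\delta)$ new taxa and a nonempty open set of edge probabilities on which AML converges to a tree that agrees with $T'$ on at least $(1-\delta)\binom n4$ quartets of $[n]$. The implied constant is absolute.
\end{corollary}

A random relabelling of a binary tree $T$ disagrees with $T$ on two thirds of the quartets on average. So with $O(1/\delta)$ added taxa, AML can resolve a fraction $2/3-\delta$ of the quartets incorrectly, which is essentially the error of a random guess.

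Two further results concern AML without added taxa. The first extends the shrinkage theorem of~\cite{mrs} to all $r$. It also removes the nearly saturated pendant edges used there.

\begin{theorem}[Shrinkage for $r$ States]\label{thm:star}
Let $r\ge2$, $n\ge3$ and $T\in\tcal_n$, and fix any values in $(0,p^*)$ for the pendant edges of $2,\ldots,n$. If these edges have probabilities close enough to the given values and all other edge probabilities are small enough, then AML converges to the star centred at taxon $1$.
\end{theorem}

The second shows that Theorem~\ref{thm:main} would be false without the outgroup.

\begin{theorem}[No False Split on Four Taxa]\label{thm:four}
Let $r=2$ and $T=12|34$, with all edge probabilities in $(0,1/2)$. Suppose that the pendant edges satisfy $p_1\ne p_2$ and $p_3\ne p_4$. Almost surely, for all large $k$, no AML solution has an edge with $p_e>0$ that induces $13|24$ or $14|23$.
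\end{theorem}

\subsection{Organization}

Section~\ref{sec:prelim} sets up the limiting optimization problem and proves Theorem~\ref{thm:star}. Theorem~\ref{thm:main} and Corollary~\ref{cor:bounded} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:four} in Section~\ref{sec:four}.

\section{Preliminaries}\label{sec:prelim}

The tools in this section adapt those of~\cite{mrs} to $r$ states. We include their proofs.

\subsection{Solution Properties}

\paragraph*{Limit Problem}
A \emph{pair} $(S,f)$ consists of a binary tree $S$ on the taxa and a rule $f$ that extends each character to all vertices of $S$. Let $X$ have law $P$ and put $Y=f(X)$. An edge \emph{changes} if $Y$ differs at its two ends, and $d_e$ denotes the probability that $e$ changes. For $\bfp\in[0,p^*]^{E(S)}$ define
\begin{align}
\lcal_P(S,f,\bfp)&=\sum_e\Big[-(1-d_e)\log(1-p_e)-d_e\log\frac{p_e}{r-1}\Big]\notag\\
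&=-\sum_e\log(1-p_e)+\E\sum_{e\text{ changes}}\log\frac{(r-1)(1-p_e)}{p_e}.\label{eq:L}
\end{align}
The unique minimizer in $\bfp$ is $\hat p_e=\min(d_e,p^*)$. The minimum is the \emph{cost}
\[
\hh_P(S,f)=\sum_e h(d_e),
\]
where $h(d)=-d\log d-(1-d)\log(1-d)+d\log(r-1)$ for $d\le p^*$ and $h(d)=\log r$ for $d\ge p^*$. A pair of minimum cost is \emph{$P$-optimal}. The \emph{weight} of an edge is $\log((r-1)(1-\hat p_e)/\hat p_e)\in[0,\infty]$.

\begin{proposition}[Sitewise Optimality]\label{prop:site}
\begin{enumerate}
\item[(i)] If $(S,f)$ is $P$-optimal and $P(x)>0$, then $f(x)$ minimizes the total weight of the changed edges among all extensions of $x$. Replacing $f(x)$ by another minimizer gives an optimal pair with the same $\hat\bfp$.
\item[(ii)] Let $\hat P_k$ be the empirical law of the data. Refine an AML solution to a binary tree by inserting edges with $p_e=0$. Then its tree and edge probabilities are the $S$ and $\hat\bfp$ of a $\hat P_k$-optimal pair.
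\end{enumerate}
\end{proposition}
\begin{proof}
For fixed $\bfp$, expression~\eqref{eq:L} is minimized one character at a time. Together with the uniqueness of $\hat\bfp$, this gives (i).

For the same reason, each site of an AML solution carries an extension of minimum weight. Choose one site for each observed character, and let $f$ use the extension found there. This leaves the objective unchanged, and it now equals $k\lcal_{\hat P_k}(S,f,\bfp)$. Every triple $(S',f',\bfp')$ is feasible for AML, so $(S,f)$ is optimal and $\bfp=\hat\bfp$.
\end{proof}

\begin{proposition}[Stability]\label{prop:stable}
Every law $P$ has a neighbourhood such that, for all $P'$ in it, every $P'$-optimal pair is $P$-optimal.

Suppose further that $P$ has full support, and that every $P$-optimal pair has all $d_e<p^*$ and yields the same tree $W$ when its edges with $d_e=0$ are contracted. Then AML converges to $W$ under every law in some neighbourhood of $P$.
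\end{proposition}
\begin{proof}
There are finitely many pairs and each cost is continuous in $P$, which gives the first assertion. For a given pair, the set of edges with $d_e=0$ is the same under all laws of full support, and $d_e<p^*$ is an open condition. So the hypothesis of the second assertion holds throughout an open neighbourhood of $P$. If the data come from a law in this neighbourhood, then almost surely $\hat P_k$ lies in it for all large $k$. Apply Proposition~\ref{prop:site}(ii).
\end{proof}

\subsection{Random Cluster Parameterization}

Put $\theta_e=1-p_e/p^*$. An edge copies the state with probability $\theta_e$, and otherwise \emph{refreshes} it to an independent uniform state. Two vertices $u,v$ thus disagree with probability $p^*(1-\theta_{uv})$, where $\theta_{uv}$ is the product of the $\theta_e$ on the path between them. The cost $h(p^*(1-\theta))$ is strictly decreasing in $\theta\in[0,1]$. We will use
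\[
w(\theta):=h'\big(p^*(1-\theta)\big)=\log\frac{1+(r-1)\theta}{1-\theta}=r\theta+O(\theta^2)
\]
and, as $d\to0$,
\begin{equation}\label{eq:small}
h(d)=d\log\frac{r-1}{d}+d+O(d^2).
\end{equation}

\subsection{Blocks}

Suppose that the taxa are partitioned into $m$ \emph{units}. Call a character \emph{pure} if it is constant on each unit.

\begin{definition}[Blocked Pair]
A pair $(S,f)$ is \emph{blocked} if the vertices of $S$ are partitioned into $m$ connected \emph{blocks}, each containing the taxa of one unit, and $f(x)$ is constant on every block whenever $x$ is pure. Edges between blocks are \emph{links}. Contracting the blocks gives a spanning tree on the units, the \emph{link tree}.
\end{definition}
Every spanning tree on the units is a link tree: hang the taxa of each unit from its vertex, suppress vertices of degree two, and refine to a binary tree.

\begin{proposition}[Entropy Bound]\label{prop:blocks}
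Let the support of $P$ be the set of pure characters, and let $H(P)$ be its entropy. If some pair has cost $H(P)-\log r$, then every $P$-optimal pair is blocked.
\end{proposition}
\begin{proof}
Given a pair, let $Q$ be the law of the states at all vertices under the model $(S,\hat\bfp)$. Since $X$ and $Y$ determine each other, Gibbs' inequality gives
\[
\hh_P(S,f)+\log r=-\E\log Q(Y)\ge H(Y)=H(P),
\]
with equality only if $Y$ has law $Q$. By hypothesis an optimal pair attains equality, so its $Q$ is supported on $r^m$ configurations. The support of $Q$ consists of all configurations that are constant on the components of the forest $(V(S),\{e:\hat p_e=0\})$. Hence there are $m$ components. Two taxa share a component exactly when they agree almost surely, that is, when they share a unit. The components are the required blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Give the pendant edges of $2,\ldots,n$ the fixed values, and all other edges probability $0$. The resulting law $P$ has full support, and $X_2,\ldots,X_n$ are independent given $X_1$. Copying $X_1$ to all internal vertices costs $\sum_{i>1}H(X_i\mid X_1)=H(P)-\log r$. By Proposition~\ref{prop:blocks} with one taxon per unit, every optimal pair is blocked. Its link tree is then a minimum spanning tree for the costs $h(p^*(1-\theta_{ij}))$. For distinct $i,j>1$ we have $\theta_{ij}=\theta_{1i}\theta_{1j}<\min(\theta_{1i},\theta_{1j})$, so no such tree contains the edge $ij$. Only the star remains, and Proposition~\ref{prop:stable} applies.
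\end{proof}

\section{Proof}\label{sec:proof}

We prove Theorem~\ref{thm:main} in three steps.
\begin{enumerate}
\item{} [Construction] We build an outgroup with one cluster of four taxa for each internal vertex of $T'$. The edges in these clusters have probabilities of order $g$.
\item{} [Reduction to Spanning Trees] We expand the cost to order $g^2$ and show that AML minimizes an explicit function $\Psi$ of a spanning tree.
\item{} [The Target Is Optimal] We show that $\Psi$ has a unique minimizer, which is $T'$ with some extra leaves.
\end{enumerate}
Throughout, $r$, $T$, $T'$ and the probabilities on the internal edges of $T$ are fixed.

\subsection{Construction}

\paragraph*{Scaffold and Passengers}
Number the internal vertices of $T'$ as $v_1,\ldots,v_s$, with indices increasing along every path that starts at $v_1$. We call these vertices \emph{ports}. Delete the leaves of $T'$ and join a new vertex $o$ to $v_1$. Then attach a new pendant vertex to each port of odd degree. The resulting tree $R$ is the \emph{scaffold}. All its ports have even degree.

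Let $A_j$ be the set of leaves of $T'$ adjacent to $v_j$. If $|A_j|$ is even, add one new taxon to $A_j$, so that every $|A_j|$ is odd. The members of $A=\bigcup_jA_j$ are \emph{passengers}. Put
\[
m=|A|+|V(R)|,\qquad c=\tfrac12r^{-m-1},\qquad \gamma_j=(c/m)^{s-j}.
\]

\paragraph*{Generating Tree}
Glue $R$ to $T$ by identifying $o$ with an internal vertex of $T$ that is adjacent to a leaf. Join the new passengers to $o$. Give each $v\in V(R)$ a new neighbour $\hat v$. If $v$ is not a port, then $\hat v$ is a taxon. If $v$ is a port, attach four \emph{port taxa} to $\hat v$. This adds at most $s+(s+1)+4s=6s+1$ taxa. We turn this tree into an outgroup extension in Section~\ref{sec:end}.

The remaining edge parameters depend on three small numbers $\tau$, $\eps$ and $g$, chosen in this order.
\begin{itemize}
\item Each edge $v\hat v$ has $\theta_e=\tau$.
\item The pendant edge of $a\in A_j$ is chosen so that the product of the $\theta_e$ from $a$ to the gluing vertex is $\rho_j=\eps^{2j}$. This edge has $\theta_e=O(\rho_j)$.
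\item An edge $e$ of $R$ has $\theta_e=\exp(-g^2\ell_e)$. Here $\ell_e=\eps^{1-2j}$ if $e$ is the first edge on the path from $v_j$ to $o$, and $\ell_e=1/\eps$ otherwise.
\item The pendant edge of a port taxon $x$ at $\hat v_j$ has $p_e=\gamma_xg$, where $\gamma_x:=\gamma_j$.
\end{itemize}
Let $P_g$ be the law of a character. It has full support for $g>0$.

\paragraph*{Units}
There are $m$ units, indexed by $A\cup V(R)$. Each passenger $a$ is a unit, and $Z_a$ is its state. The unit $v\in V(R)$ consists of the one or four taxa at $\hat v$, and $Z_v$ is the state of $\hat v$. Let $\mu$ be the law of $Z$ at $g=0$. For $g>0$ the law of $Z$ is $\mu+O(g^2)$.

For distinct units $i,i'$, define $\theta_{ii'}$ by $\mu[Z_i\ne Z_{i'}]=p^*(1-\theta_{ii'})$. For $v,v'\in V(R)$, $a\in A_j$ and $b\in A_{j'}$,
\begin{equation}\label{eq:corr}
\theta_{vv'}=\tau^2,\qquad \theta_{av}=\tau\rho_j,\qquad \theta_{ab}=O(\rho_j\rho_{j'}).
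\end{equation}
Write $w_{ii'}=w(\theta_{ii'})$, and abbreviate $\omega_0=w(\tau^2)$ and $\omega_j=w(\tau\rho_j)$ for $j\ge1$.

\paragraph*{Choice of $\tau$}
Let $P_*$ be uniform on the pure characters. Fix $\tau$ so small that
\begin{equation}\label{eq:tau}
(1-\tau)^m\ge\tfrac12,\qquad m\omega_0<c,
\end{equation}
and every law within total variation distance $m\tau$ of $P_*$ lies in the neighbourhood of $P_*$ given by Proposition~\ref{prop:stable}.

For small $\eps$, each $Z_i$ lies at the end of its own edge with $\theta_e\le\tau$. All these edges refresh with probability at least $(1-\tau)^m$. So $P_0$ is within $m\tau$ of $P_*$, and
\begin{equation}\label{eq:atoms}
\mu(z)\ge\tfrac12r^{-m}=rc\quad\text{for every }z.
\end{equation}

\subsection{Reduction to Spanning Trees}

A spanning tree $\Lambda$ on the units is \emph{admissible} if it consists of a spanning tree on $V(R)$ together with one edge from each passenger to $V(R)$. Let $\ell(v,v')$ be the distance in $R$ with edge lengths $\ell_e$, and put $\ell(a,v)=\ell(o,v)$ for a passenger $a$.

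For a port $v=v_j$, draw $Z$ from $\mu$ and draw $Z'_v$ uniformly from the states other than $Z_v$. Define
\[
\xi_i=\mathbf 1\{Z_i=Z'_v\}-\mathbf 1\{Z_i=Z_v\},\qquad
G_j(\Lambda)=\E\Big(\sum_{i:\,iv\in\Lambda}w_{iv}\,\xi_i\Big)^+,
\]
where $t^+=\max(t,0)$. With $\sigma_j=6\gamma_j^2/(r-1)$, set
\begin{equation}\label{eq:Psi}
\Psi(\Lambda)=p^*\sum_{ii'\in\Lambda}\theta_{ii'}\,w_{ii'}\,\ell(i,i')-\sum_{j=1}^s\sigma_jG_j(\Lambda).
\end{equation}
The first sum charges each link for the distance it spans in the scaffold. The second is the gain from choosing the ancestor of a port when its taxa split evenly.

In a blocked pair, call the pendant edges of the port taxa \emph{twigs}. All other edges within blocks are \emph{inner} edges.

\begin{proposition}[Reduction to Spanning Trees]\label{prop:reduce}
Fix $\eps$ small enough. Let $(S,f)$ be $P_g$-optimal for a sequence of values $g\downarrow0$. Then $(S,f)$ is blocked, no inner edge changes on any character, and the link tree is admissible and minimizes $\Psi$ among admissible trees.
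\end{proposition}

We prove this through four claims. Asymptotic notation in this subsection refers to $g\to0$ along the given sequence, with $\tau$ and $\eps$ fixed. We put $L=\log((r-1)/g)$.

\begin{claim}[Admissibility]\label{cl:zero}
The pair is blocked and its link tree $\Lambda$ is admissible.
\end{claim}
\begin{proof}
By Proposition~\ref{prop:stable} the pair is $P_0$-optimal, and hence $P_*$-optimal. Under $P_*$ any blocked pair costs $(m-1)\log r=H(P_*)-\log r$. So $(S,f)$ is blocked, by Proposition~\ref{prop:blocks}. Its cost under $P_0$ is $\sum_{ii'\in\Lambda}h(p^*(1-\theta_{ii'}))$, and $\Lambda$ must minimize this sum over all spanning trees.

For small $\eps$, \eqref{eq:corr} gives $\theta_{ab}<\min(\theta_{av},\theta_{bv})$ and $\theta_{av}<\theta_{vv'}$. The first inequality excludes links between passengers. By the second, a passenger $a$ cannot be linked to both $v$ and $v'$, since replacing $av$ by $vv'$ would lower the cost.
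\end{proof}

All admissible trees have the same cost $C_0$ under $P_0$. For a link $e=ii'$ write $w_e=w_{ii'}$ and $q_e=p^*(1-\theta_{ii'})$. By~\eqref{eq:tau},
\begin{equation}\label{eq:W}
\sum_{\text{links }e}w_e<c.
\end{equation}

An \emph{outcome} specifies $Z$ and the states of the port taxa. A port taxon in unit $v$ is a \emph{mutant} if its state differs from $Z_v$. A \emph{plurality rule} gives all vertices of a block, other than port taxa, one common state that is most frequent among the taxa of that block.

\begin{claim}[One Mutant]\label{cl:one}
In every outcome with exactly one mutant, the twig of that mutant is the only edge within a block that changes.
\end{claim}
\begin{proof}
Let $\pi_{x,e}$ be the probability that $e$ changes given that $x$ is the only mutant, computed with $Z\sim\mu$. For a non-link edge, $d_e=g\pi_e+O(g^2)$, where $\pi_e=\sum_x\gamma_x\pi_{x,e}$. For a link, $d_e=q_e+g\sum_x\gamma_x(\pi_{x,e}-q_e)+O(g^2)$. By~\eqref{eq:small}, the cost is
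\begin{equation}\label{eq:first}
C_0+g(L+1)\sum_{\text{non-links}}\pi_e
+g\Big[-\sum_{\text{non-links}}\pi_e\log\pi_e+\sum_x\gamma_x\Delta_x\Big]+o(g),
\end{equation}
where $\Delta_x=\sum_{\text{links}}w_e(\pi_{x,e}-q_e)$. For a plurality rule on the same blocks, $\sum\pi_e=\sum\gamma_x$ and the bracket equals $-\sum\gamma_x\log\gamma_x$.

When $x$ is the only mutant, some edge in its block must change. So $\sum\pi_e\ge\sum\gamma_x$ for $f$. Since $L\to\infty$, optimality forces equality. Thus exactly one non-link edge changes in each such outcome. It lies in the block of $x$ and separates $x$ from the other three taxa there.

It follows that $\pi_x=(\pi_{x,e})_{e\text{ non-link}}$ is a probability vector, and that these vectors have disjoint supports. The bracket in~\eqref{eq:first} therefore exceeds that of the plurality rule by
\begin{equation}\label{eq:excess}
\sum_x\gamma_x\big(H(\pi_x)+\Delta_x\big).
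\end{equation}

By~\eqref{eq:atoms}, every nonzero entry of $\pi_x$ is at least $c$. If $\pi_x$ is not a point mass, then $H(\pi_x)\ge-\log(1-c)\ge c$, while $|\Delta_x|<c$ by~\eqref{eq:W}. The term for $x$ is then positive.

Suppose that $\pi_x$ is a point mass at $e'$. In the block of $x$, the vertices on $x$'s side of $e'$ carry the mutant state. A link $e$ attached to that side has $\pi_{x,e}=1-q_e/(r-1)>q_e$, and every other link has $\pi_{x,e}=q_e$. So $\Delta_x\ge0$. If $e'$ is not the twig of $x$, the component of $S-e'$ containing $x$ has another leaf, which lies in another block. Then some link is attached on $x$'s side, and $\Delta_x>0$.

Optimality requires~\eqref{eq:excess} to be at most $0$. Hence each $\pi_x$ is the point mass at the twig of $x$.
\end{proof}

We next expand to second order. The expansion is valid for any blocked pair with an admissible link tree that satisfies the conclusion of Claim~\ref{cl:one}. On the outcomes with exactly two mutants, let $\nu$ be the limit of $g^{-2}$ times their probability. An outcome with mutants $x,y$ has mass $\mu(Z)\gamma_x\gamma_y/(r-1)^2$. Put $\nu_e=\nu[e\text{ changes}]$, and let $\eta_x=\gamma_xg+O(g^2)$ be the probability that $x$ is the only mutant. Up to $O(g^3)$,
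\[
d_e=\begin{cases}
\eta_x+g^2\nu_e&\text{if $e$ is the twig of $x$},\\
g^2\nu_e&\text{if $e$ is inner},\\
q_e+g^2\big(p^*\theta_{ii'}\ell(i,i')+\nu_e-\nu[Z_i\ne Z_{i'}]\big)&\text{if $e=ii'$ is a link}.
\end{cases}
\]
The last line uses $\prob[Z_i\ne Z_{i'}]=p^*(1-\theta_{ii'}\exp(-g^2\ell(i,i')))$. The cost is therefore $C_0+\sum_xh(\eta_x)+g^2J+o(g^2)$, where
\begin{align}
J={}&\sum_x(L-\log\gamma_x)\,\nu_{\mathrm{twig}(x)}
+\sum_{\text{inner }e}\nu_e\big(2L+1-\log((r-1)\nu_e)\big)\notag\\
&+\sum_{\text{links }e=ii'}w_e\big(p^*\theta_{ii'}\ell(i,i')+\nu_e-\nu[Z_i\ne Z_{i'}]\big).\label{eq:J}
\end{align}
Call an outcome with two mutants \emph{tied} if they belong to the same port and have the same state.

\begin{claim}[Two Mutants]\label{cl:two}
On outcomes with two mutants, $f$ agrees with a plurality rule. Moreover, $\Lambda$ minimizes $\Psi$.
\end{claim}
\begin{proof}
Suppose that $t$ twigs and $t'$ inner edges change in an outcome with two mutants. Then $t+2t'\ge2$, because the character cannot be made pure by altering one taxon. A plurality rule has $(t,t')=(2,0)$. The coefficient of $L$ in~\eqref{eq:J} is $\int(t+2t')\,d\nu$, so optimality forces $t+2t'=2$ in every such outcome.

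Suppose that $\nu_e>0$ for an inner edge $e$. Whenever $e$ changes, it is the only non-link edge to do so. The outcome is then tied, $e$ lies in the block of the affected port $v_j$, and $e$ separates the mutants from the other two taxa. There are two choices for the mutant pair and $r-1$ for its state, so $\nu_e\le2\gamma_j^2/(r-1)$. The contribution of $e$ to $J$ is thus at least
\[
\nu_e\big(2(L-\log\gamma_j)+1-\log2\big).
\]
Switch to a plurality rule on the characters of all tied outcomes in which an inner edge changes. These characters cannot arise with fewer than two mutants, so~\eqref{eq:J} still applies. The inner sum disappears. For each unit of $\nu$-mass switched at $v_j$, the twig sum rises by $2(L-\log\gamma_j)$ and the link sum by at most $c$. As $c<1-\log2$, this lowers $J$ by a positive constant, a contradiction.

Hence $(t,t')=(2,0)$ always. With no inner change, two is the least possible number of changed twigs, and it is attained only by plurality. This proves the first assertion.

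The twig sum in~\eqref{eq:J} is the same for all plurality rules and all link trees. In an outcome that is not tied, plurality assigns $Z_i$ to every block $i$. The tied outcomes at $v=v_j$ have total mass $\binom42\gamma_j^2/(r-1)=\sigma_j$. On them, the normalized law of $Z$ and the mutant state is that of $(Z,Z'_v)$. Assigning $Z'_v$ instead of $Z_v$ to the block lowers $\sum_{\text{links}}w_e\mathbf 1\{e\text{ changes}\}$ by $\sum_{i:\,iv\in\Lambda}w_{iv}\xi_i$. So the link sum in~\eqref{eq:J} is at least $\Psi(\Lambda)$.

Equality holds for the rule that picks, from the two tied states, one with the larger $w$-weighted support among the neighbouring units. This choice depends only on the character, so it is a legitimate rule, and it is available for every admissible tree. Therefore $\Lambda$ minimizes $\Psi$.
\end{proof}

\begin{claim}[Exact Collapse]\label{cl:collapse}
No inner edge changes on any character.
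\end{claim}
\begin{proof}
By the previous claims, inner edges have $d_e=O(g^3)$, and hence weight at least $3L-O(1)$. Twigs have weight $L+O(1)$ and links have weight $O(1)$.

Suppose that an inner edge changes on some character, and that the taxa of its block show $D$ distinct states. At least $D-1$ edges of the block change, and at least one changed edge is inner. Their total weight is at least $(D+1)L-O(1)$. Reset this block by plurality. Afterwards none of its inner edges changes, and at most $0,2,2,3$ of its twigs change for $D=1,2,3,4$ respectively. In each case that is at most $D$ twigs. The total weight, including links, falls by at least $L-O(1)$. This contradicts Proposition~\ref{prop:site}(i).
\end{proof}

This completes the proof of Proposition~\ref{prop:reduce}.

\subsection{The Target Is Optimal}

Let $\Lambda^*$ be the scaffold $R$ with every member of $A_j$ attached to $v_j$, for each $j$.

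\begin{proposition}[The Target Is Optimal]\label{prop:target}
For $\eps$ small enough, $\Lambda^*$ is the unique admissible minimizer of $\Psi$.
\end{proposition}

Let $\Lambda$ be a minimizer. Asymptotic notation now refers to $\eps\to0$ with $\tau$ fixed. Note that $\sigma_j\le6$, and that adding or removing a link $iv_j$ alters $G_j$ by at most $w_{iv_j}$.

\begin{claim}[Scaffold]\label{cl:scaffold}
The tree induced by $\Lambda$ on $V(R)$ is $R$.
\end{claim}
\begin{proof}
Replace each edge of a spanning tree on $V(R)$ by the corresponding path in $R$. These paths cover every edge of $R$. If the spanning tree is not $R$, one of the paths has at least two edges, so some edge is covered twice. The total $\ell$-length then exceeds that of $R$ by at least $1/\eps$.

Replacing such a tree by $R$, with the passengers left in place, lowers the first term of~\eqref{eq:Psi} by at least $p^*\tau^2\omega_0/\eps$. The sum $\sum_j\sigma_jG_j$ always lies in $[0,12m\omega_0]$. So $\Psi$ would decrease for small $\eps$.
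\end{proof}

\begin{claim}[Distant Ports]\label{cl:distant}
No member of $A_j$ is attached to a port $v_{j'}$ with $j'>j$.
\end{claim}
\begin{proof}
Moving such a passenger to $o$ lowers the first term of~\eqref{eq:Psi} by
\[
p^*\tau\rho_j\omega_j\,\ell(o,v_{j'})\ge p^*\tau\omega_j\,\eps^{2j+1-2j'}\ge p^*\tau\omega_j/\eps.
\]
It alters the second term by at most $6\omega_j$. So $\Psi$ would decrease for small $\eps$.
\end{proof}

\begin{claim}[Own Port]\label{cl:own}
Every member of $A_j$ is attached to $v_j$.
\end{claim}
\begin{proof}
Suppose that the members of $A_j$ attached to $v_j$ form a proper subset $B$. Move all the others to $v_j$. We estimate three effects on $\Psi$.

\paragraph*{Distance}
Indices increase away from $o$, so $\ell(o,v_j)=O(\eps^{1-2j})$. The first term of~\eqref{eq:Psi} rises by at most $mp^*\tau\rho_j\omega_j\ell(o,v_j)=O(\eps)\omega_j$.

\paragraph*{Loss at Other Ports}
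By Claim~\ref{cl:distant}, only ports with index below $j$ lose passengers. There is no loss if $j=1$. Otherwise the loss is at most
\[
m\sigma_{j-1}\omega_j=(c^2/m)\,\sigma_j\omega_j\le c\sigma_j\omega_j/2.
\]

\paragraph*{Gain at $v_j$}
Let $N$ be the set of neighbours of $v_j$ in $R$. For $B'\subseteq A_j$ put
\[
\Gamma(B')=\E\Big(\omega_0\sum_{v\in N}\xi_v+\omega_j\sum_{a\in B'}\xi_a\Big)^+.
\]
By Claims~\ref{cl:scaffold} and~\ref{cl:distant}, any neighbour of $v_j$ outside $N\cup A_j$ belongs to some $A_{j'}$ with $j'>j$, and $\omega_{j'}=O(\eps^2)\omega_j$. So $G_j$ rises by $\Gamma(A_j)-\Gamma(B)+O(\eps^2)\omega_j$.

With probability $1-O(\eps^2)$, the pendant edges of all passengers refresh. The integrands defining $\Gamma(A_j)$ and $\Gamma(B)$ differ by at most $m\omega_j$. At the price of a further error $O(\eps^2)\omega_j$, we may therefore take the passenger states to be uniform and independent of each other and of all other variables. The $\xi_a$ are then independent of each other and of $(\xi_v)_{v\in N}$, and take the values $1$ and $-1$ with probability $1/r$ each.

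By Jensen's inequality, adding a passenger to $B'$ never decreases the expectation, even conditionally on the previous sum. Conditionally on that sum being $0$, the increase is $\omega_j/r$. Consider the addition of the last passenger of $A_j$. Both $|N|$ and $|A_j|-1$ are even. So the previous sum vanishes if, in each of these two groups, a specified half of the units have state $Z_{v_j}$ and the rest have state $Z'_{v_j}$. By~\eqref{eq:tau} this has probability at least $\frac12r^{-m}=rc$. Hence $G_j$ rises by at least $(c-O(\eps^2))\omega_j$.

\medskip
Altogether $\Psi$ changes by at most $(-c\sigma_j/2+O(\eps))\omega_j$. Since $c$ and $\sigma_j$ do not depend on $\eps$, this is negative for small $\eps$, a contradiction.
\end{proof}

Claims~\ref{cl:scaffold} and~\ref{cl:own} prove Proposition~\ref{prop:target}.

\subsection{End of the Proof}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
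Fix $\eps$ so that Propositions~\ref{prop:reduce} and~\ref{prop:target} hold. There are finitely many pairs. So for small $g>0$, every $P_g$-optimal pair is optimal along a sequence tending to $0$, and both propositions apply to it. Its link tree is $\Lambda^*$ and its inner edges have $d_e=0$. Its twigs have $d_e=\gamma_xg+O(g^2)$ and its links have $d_e=q_e+o(1)$, all in $(0,p^*)$.

Contracting the inner edges gives the tree $W$ obtained from $\Lambda^*$ by attaching to each port its four taxa. Deleting the new leaves from $W$ gives $T'$. Fix such a $g$. By Proposition~\ref{prop:stable}, AML converges to $W$ under every law near $P_g$.

It remains to put the generating tree in the required form. Subdivide a pendant edge of $T$ at the gluing vertex, giving the part next to that vertex probability $0$. Move everything that was added to $T$ so that it hangs from the subdividing vertex by one edge of probability $0$. Make this clade binary by inserting further edges of probability $0$ and suppressing vertices of degree two. The result is an outgroup extension $T^+$ with the same law $P_g$.

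The law of a character is continuous in the edge probabilities. We may therefore take $I_e=(0,\eta)$ for the edges of probability $0$, and $I_e=(p_e-\eta,p_e+\eta)$ for all others, with $\eta>0$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Put $z=\delta n/32$. If $z\le1$, then $n\le32/\delta$ and Theorem~\ref{thm:main} applies directly. Otherwise root $T'$ at a leaf, and repeatedly cut the edge above a lowest vertex that still has at least $z$ taxa below it. This makes at most $n/z$ cuts and leaves pieces with at most $2z$ taxa each.

Let $K$ be the smallest subtree containing the cut edges. Also cut the three edges at every vertex of degree three in $K$. There are now at most $4n/z$ cuts, all in $K$. Each piece is either a single such vertex or meets $K$ in a path, so it is incident to at most three cut edges. Contract the uncut internal edges to obtain a tree $T''$ with at most $128/\delta+1$ internal vertices.

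A quartet that is resolved in $T''$ agrees with $T'$. In an unresolved quartet, the four taxa lie in different directions from one vertex of $T''$. At least one of them belongs to the corresponding piece, and the other three determine that piece, since it contains their median. So at most $2z\binom n3\le\delta\binom n4$ quartets are unresolved. Apply Theorem~\ref{thm:main} with target $T''$.
\end{proof}

\section{Four Taxa}\label{sec:four}

In this section $r=2$, the states are $\pm1$, and the symbols introduced in Section~\ref{sec:proof} are free for reuse. We first give a condition under which it pays to move the changes on one edge onto two others.

\begin{proposition}[Collapsing an Edge]\label{prop:collapse}
Let $p,q,b>0$ with $p+b\le1/2$ and $q+b\le1/2$. If $b(1-p-q-b)\le2pq$, then
\[
h(p+b)+h(q+b)<h(p)+h(q)+h(b).
\]
\end{proposition}
\begin{proof}
Put $F(t)=h(p)+h(q)+h(t)-h(p+t)-h(q+t)$ and $C(t)=t-(p+t)(q+t)$. The function $C$ is nondecreasing on $[0,b]$, and the hypothesis says that $C(b)\le pq$. If $C(b)\le0$, then on $(0,b)$
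\[
F'(t)=\log\frac{(p+t)(q+t)}{t}+\log\frac{1-t}{(1-p-t)(1-q-t)}>0,
\]
so $F(b)>F(0)=0$.

Now let $0<C(b)\le pq$. Consider two bits that equal $10$, $01$ and $11$ with probabilities $p$, $q$ and $b$. Their covariance is $C(b)$, and their variances are $p+C(b)$ and $q+C(b)$. Bounding relative entropy by the $\chi^2$-divergence, their mutual information $I$ is at most $C(b)^2/(pq)\le pq$. If $H$ is their joint entropy, then $h(p+b)+h(q+b)=H+I$. On the other hand, the series $-(1-t)\log(1-t)=t-\sum_{i\ge2}t^i/(i(i-1))$ gives
\[
h(p)+h(q)+h(b)-H=\sum_{i\ge2}\frac{(p+q+b)^i-p^i-q^i-b^i}{i(i-1)}>pq.
\]
Hence $F(b)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $\theta_1,\ldots,\theta_4$ belong to the pendant edges of $T$ and $\theta_5$ to its internal edge, and put $o_i=(1-\theta_i)/(1+\theta_i)\in(0,1)$. We have $\E X_iX_j=\theta_{ij}$ and $\E X_1X_2X_3X_4=\theta_{12}\theta_{34}$.

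By Propositions~\ref{prop:site} and~\ref{prop:stable} and symmetry, it suffices to rule out an optimal pair with $S=13|24$ whose middle edge has $d_e>0$. Let $u$ be the vertex of $S$ adjacent to $1,3$, and $v$ the vertex adjacent to $2,4$. The relabellings $(12)(34)$, $(13)(24)$ and $(14)(23)$ preserve $T$, $S$ and the hypotheses.

We begin with the local structure of a solution; compare~\cite{alon}. The state $Y_u$ either always copies one fixed neighbour or always follows the majority of its three neighbours. This is clear if an edge at $u$ has $d_e=0$. Otherwise $Y_u$ is a weighted majority, by Proposition~\ref{prop:site}(i). If there were a tie on some character, switching $Y_u$ there would alter all three $d_e$ and none of the $\hat p_e$. All three edges would then cost $\log2$, and copying a neighbour would be cheaper. A weighted majority of three without ties is a copy or the ordinary majority.

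The same holds at $v$, and neither of $u,v$ copies the other. Up to relabelling, there are three cases.

\paragraph*{Two Copies}
Let $Y_u=X_1$. If $Y_v=X_2$, the solution is the path $3,1,2,4$. Reattaching an end of the path cannot help, so $\theta_{13}\ge\theta_{23}$ and $\theta_{24}\ge\theta_{14}$. This gives $\theta_1=\theta_2$, which is excluded.

If $Y_v=X_4$, the path is $3,1,4,2$, and likewise $\theta_{13}\ge\theta_{34}$ and $\theta_{24}\ge\theta_{12}$. Multiplying gives $\theta_5^2\ge1$, which is false.

\paragraph*{One Copy}
Let $Y_u=X_1$ and $Y_v=M$, the majority of $X_1,X_2,X_4$. Put $\theta'=\theta_4\theta_5$ and $o'=(1-\theta')/(1+\theta')$. The probabilities that these three taxa agree, or that $1$, $2$ or $4$ is the odd one out, are proportional to
\[
1+o_1o_2o',\qquad o_1+o_2o',\qquad o_2+o_1o',\qquad o'+o_1o_2.
\]
Replacing $M$ by $X_1$ cannot help, and any two taxa disagree with probability below $1/2$. Proposition~\ref{prop:collapse} therefore gives
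\[
(1+o_1o_2o')(o_1+o_2o')>2(o_2+o_1o')(o'+o_1o_2)\ge2o_2o'(1+o_1o_2o').
\]
Thus $o_1>o_2o'$, or equivalently $\theta_2-\theta_1+\theta'(1-\theta_1\theta_2)>0$. Since $M=(X_1+X_2+X_4-X_1X_2X_4)/2$ and $\theta_4\ge\theta_5\theta'$,
\[
\E X_3M-\E X_3X_1=\frac{\theta_3}{2}\big(\theta_5(\theta_2-\theta_1)+\theta_4(1-\theta_1\theta_2)\big)>0.
\]
Attaching taxon $3$ to $v$ then lowers the cost, a contradiction.

\paragraph*{Two Majorities}
Let $s_0$ be the probability of a constant character, and $s_i$ the probability that taxon $i$ alone differs. Let $a,b,c$ be the probabilities of the patterns $12|34$, $13|24$, $14|23$.

A constant character changes no edge, a singleton changes its own pendant edge, and $13|24$ changes only the middle edge. On the other two patterns $Y_u=Y_v$, and the pendant edges on one side of the pattern change. By Proposition~\ref{prop:site}(i) we may assume that $f(-x)=-f(x)$ on these patterns. After relabelling, taxon $1$ is on the changed side of both. The middle edge then has probability $b$, and
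\[
d_1=s_1+a+c,\qquad d_2=s_2+a,\qquad d_3=s_3,\qquad d_4=s_4+c.
\]

The number $s_i+a+b+c$ is the probability that $X_i$ differs from the majority of the other three taxa. It is below $1/2$, because the corresponding correlation is $\frac12(\sum_{j\ne i}\theta_{ij}-\theta_{12}\theta_{34})>0$. So $d_i+b<1/2$ for all $i$. The changes on the middle edge could be moved to the pendant edges $1,3$, or to $2,4$. Neither move helps, so Proposition~\ref{prop:collapse} gives
\begin{equation}\label{eq:both}
b(s_0+s_2+s_4)>2d_1d_3,\qquad b(s_0+s_1+s_3)>2d_2d_4.
\end{equation}

Put $x=o_3$, $y=o_4$ and
\[
A=1+o_1o_2o_5,\quad B=o_5+o_1o_2,\quad \alpha=o_1+o_2o_5,\quad \beta=o_2+o_1o_5.
\]
Up to a common factor, which does not affect~\eqref{eq:both},
\begin{align*}
s_0&=A+xyB,& s_1&=\alpha+xy\beta,& s_2&=\beta+xy\alpha,& a&=B+xyA,\\
s_3&=xA+yB,& s_4&=yA+xB,& b&=x\alpha+y\beta,& c&=y\alpha+x\beta.
\end{align*}
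We have $\alpha,\beta\le A$, as well as
\[
AB-\alpha\beta=o_5(1-o_1^2)(1-o_2^2)\ge0,\qquad A\beta-\alpha B=o_2(1-o_1^2)(1-o_5^2)\ge0.
\]
Hence
\[
Ad_1-\alpha(s_0+s_2+s_4)=(AB-\alpha\beta)+x(1+y)(A\beta-\alpha B)+xy(A^2-\alpha^2)\ge0.
\]
Since $d_3\ge xA$, the first inequality in~\eqref{eq:both} yields $b>2x\alpha$.

Next put $U=A+\alpha$ and $V=B+\beta$. Then
\[
d_2d_4=(V+xyU)(yU+xV)\ge y(1+2x)UV,
\]
because $V^2+y^2U^2\ge2yUV$. Also
\[
\beta(s_0+s_1+s_3)=(\beta U+y\beta B)+x\beta A+xy\beta V\le(1+2x)UV.
\]
So the second inequality in~\eqref{eq:both} yields $b>2y\beta$. Together these contradict $b=x\alpha+y\beta$.
\end{proof}

\section{Concluding Remarks}

The zones in Theorem~\ref{thm:main} are open but narrow. They combine very long and very short edges, and both the outgroup and the pendant edges of $T$ are tuned to the target. The theorem therefore does not say how often such errors occur at the branch lengths met in practice. We do not know whether $o(n)$ added taxa suffice to produce every binary target exactly, or whether Theorem~\ref{thm:four} holds for $r>2$.

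\end{document}
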